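\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\tp}{^{\mathrm{t}}}
\newcommand{\ovar}{\operatorname{var}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{Balance of Cluster-Adaptive Randomization:\\ From Drift to a Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster-adaptive randomization is a design for network A/B testing that assigns pairs of clusters by a biased coin, so as to keep the Mahalanobis distance between the treatment arms small. The main theorem of Zhou, Liu, Li and Hu states that this distance is $O_p(1/m)$ for $m$ clusters, and their argument rests on the theory of Harris recurrent Markov chains. We give a short elementary proof. The squared imbalance is divided by a deterministic weight and capped at one, after which the drift inequality telescopes to a tail bound. The only limit theorem used is the strong law of large numbers. The proof applies to independent covariates from any common distribution with a finite nonsingular covariance matrix. It covers the procedure as actually defined, in which each assignment uses the sample covariance of all the clusters. We also derive the consequences for estimating the average treatment effect.
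\end{abstract}

\section{Introduction}

A/B testing on a social network is complicated by interference, since a user's response may depend on how the user's neighbors are treated. A common remedy is to split the users into clusters $\mathcal{C}_1,\dots,\mathcal{C}_m$ and to treat each cluster as a whole. Write $T_j=1$ if cluster $j$ receives treatment A and $T_j=0$ if it receives treatment B, and let $\bX_j\in\mathbb{R}^p$ be its covariates. Zhou, Liu, Li and Hu \cite{zhou} model the response of a user $i\in\mathcal{C}_j$ as
\begin{equation}\label{model}
Y_i=\mu_{T_j}-\alpha_{T_j}c_i+\bbeta\tp\bX_j+\epsilon_i,
\end{equation}
where $c_i$ counts the neighbors of $i$ in the opposite arm. The target is the average treatment effect (ATE) $\tau=\mu_1-\mu_0$.

To control the term $\bbeta\tp\bX_j$, they propose \textit{cluster-adaptive randomization} (CAR), which applies the pairwise procedure of Qin, Li, Ma and Hu \cite{qin} to clusters. Their main result, Theorem 2.1 of \cite{zhou}, is that the Mahalanobis distance $M_m$ between the arms is $O_p(1/m)$. An expanded journal version appeared as \cite{liu}; our numbering and comments refer to \cite{zhou}.

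The arguments in \cite{qin,zhou} compute the drift of the squared imbalance and then appeal to Markov chain theory \cite{meyn} for a stationary distribution. This route needs irreducibility, which is not checked in \cite{zhou}. Moreover, the chain studied there is driven by the population covariance. CAR uses the sample covariance, which changes the assignments themselves and makes them depend on clusters that have not yet been assigned.

Later work has bounded the imbalance in probability for closely related designs. Ma, Li, Zhang and Hu \cite{ma} and Zhang \cite[Theorem 2.1]{zhang} prove positive recurrence under density or lattice conditions that give irreducibility. Zhang \cite[Theorem 2.5]{zhang} removes these conditions when a moment of order greater than two is finite. The general drift theorem of Pemantle and Rosenthal \cite{pemantle}, proved by a last-exit decomposition and Burkholder's inequality, also requires such a moment. Fang and Ma \cite{fang} avoid Markov chains through a negative feedback criterion. Their Theorem 4.1 asserts boundedness under two moments, but the criterion itself, their Theorem 2.1, assumes an exponential moment. In all these designs the allocation rule does not use future covariates.

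In this paper, we pass from the drift inequality to a tail bound in a few lines (Lemma \ref{lm}). No irreducibility, invariant measure, excursion decomposition or martingale inequality is needed, and two moments suffice. For the chain studied in \cite{zhou}, this lemma and the drift computation are the entire proof. One further step, conditioning on the unordered sample, handles the sample covariance.

The drift computation is taken from \cite{qin,zhou}, and the conditioning is a standard use of exchangeability. Our test function also has precedents. Time-dependent concave transforms of a Lyapunov function are used in \cite{douc}, a linear boundary measured back from the final time appears in \cite[Section 2]{pemantle}, and Hajek \cite{hajek} uses a bounded test function to get a $1/t$ tail for the maximum of a supermartingale. Our contribution is the particular function \eqref{potential} and the proof that it yields.

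The paper is arranged as follows. Section \ref{sec:main} recalls the design and the estimator, and states the balance theorem with its two consequences. Section \ref{sec:example} uses a hypothetical network to explain a hypothesis in the second consequence, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix. The proof of the balance theorem, in Section \ref{sec:proofmain}, depends only on Section \ref{sec:car}.

\section{The Testing Procedure and Its Properties}\label{sec:main}

Throughout, $\bX_1,\bX_2,\dots$ are i.i.d.\ with a finite positive definite covariance matrix $\Sigma$. This is the setting in which the proof in \cite{zhou} works. The covariates may be discrete, continuous or mixed. We write $|\cdot|$ for the Euclidean norm.

\subsection{Cluster-Adaptive Randomization (CAR)}\label{sec:car}

Let $\bar{\bX}$ and $\hS=(m-1)^{-1}\sum_{j=1}^m(\bX_j-\bar{\bX})(\bX_j-\bar{\bX})\tp$ be the sample mean and covariance of all $m$ clusters. Suppose that the first $j$ clusters have been assigned, with $m_A$ in arm A and $m_B$ in arm B, and let $\bDelta=\bar{\bX}_A-\bar{\bX}_B$ be the difference of the covariate means of the arms. The Mahalanobis distance is
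\begin{equation}\label{distance}
M_j=\frac{m_Am_B}{j}\,\bDelta\tp\hS^{-1}\bDelta .
\end{equation}
If $\hS$ is singular, which happens with probability tending to zero, we use its Moore--Penrose inverse. Outside \eqref{distance}, the symbols $m_A$, $m_B$ and $\bDelta$ refer to the final assignment.

\begin{algorithm}[H]
\caption{Cluster-Adaptive Randomization \cite{zhou}}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bX_1,\dots,\bX_m$ and $q\in(1/2,1)$. Compute $\hS$.
\For{$k=1,\dots,\lfloor m/2\rfloor$}
\State Evaluate $M_{2k}$ for both choices $(T_{2k-1},T_{2k})=(1,0)$ and $(0,1)$.
\State Take the choice with the smaller value with probability $q$, and otherwise the other.
\State If the two values are equal, use a fair coin instead.
\EndFor
\State If $m$ is odd, choose $T_m$ by a fair coin.
\end{algorithmic}
\end{algorithm}

\subsection{Cluster-Adjusted Estimator (CAE)}

Let $\mU=\{i:c_i=0\}$ be the set of uncontaminated users. As in \cite{zhou}, assume that cluster $j$ contains $n_j(\mU)\ge1$ of them, and let $\bar Y_j(\mU)$ be their mean response. The estimator is
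\[
\hat\tau_{CAE}=\frac1{m_A}\sum_{j=1}^mT_j\bar Y_j(\mU)-\frac1{m_B}\sum_{j=1}^m(1-T_j)\bar Y_j(\mU).
\]
Let $e_m$ be the same expression with each $Y_i$ replaced by $\epsilon_i$. The errors $\epsilon_i$ are i.i.d.\ with mean zero and variance $\sigma_\epsilon^2\in(0,\infty)$, and are independent of the network, the covariates and the assignments.

The benchmark design is complete randomization on clusters (CRC). It assigns the clusters by independent fair coins, conditioned on both arms being nonempty so that the estimator is defined.

\subsection{Theoretical Properties}

We begin with the main theorem.

\begin{theorem}[Balance under CAR]\label{th:balance}
Under CAR, $M_m=O_p(1/m)$. In particular, $M_m\toP0$ as $m\to\infty$.
\end{theorem}

The idea of the proof is the following. Let $R_k$ be the length of the standardized imbalance vector after $k$ pairs. The biased coin gives a drift inequality
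\[
\mE[R_k^2\mid\text{past}]\le R_{k-1}^2-2aR_{k-1}+b .
\]
Such an inequality does not bound $\mE R_k$ uniformly in time, as Example 2 in \cite[Section 3]{pemantle} shows, so we use a bounded test function. To estimate $\mP(R_N\ge t)$, put
\begin{equation}\label{potential}
V_k=\min\left\{1,\ \frac{R_k^2}{w_k^2}\right\},\qquad w_k=t+a(N-k).
\end{equation}
At the cap, $V_k$ cannot increase. Below the cap, the negative drift pays for the shrinking of $w_k$. Hence $\mE V_k$ grows by at most $b/w_k^2$ at step $k$, and these increments sum to $O(1/t)$ whatever the value of $N$.

The other results of \cite{zhou} concern estimation. The first follows by the argument given there, which we include for completeness.

\begin{theorem}[Consistency of CAE]\label{th:consistency}
For any randomization of clusters with nonempty arms,
\begin{equation}\label{representation}
\hat\tau_{CAE}=\tau+\bbeta\tp\bDelta+e_m .
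\end{equation}
Moreover, $\hat\tau_{CAE}\toP\tau$ whenever
\begin{equation}\label{condition}
\frac{m_A}{m}\toP\frac12\qquad\text{and}\qquad\frac1m\sum_{j=1}^m(2T_j-1)\bX_j\toP0 .
\end{equation}
Both CRC and CAR satisfy \eqref{condition}.
\end{theorem}

To compare the two designs, let $\sigma_\beta^2=\bbeta\tp\Sigma\bbeta$ and $R_C^2=\sigma_\beta^2/(\sigma_\beta^2+\sigma_\epsilon^2)$, and define the percent reduction in variance by
\[
PRIV=1-\frac{\ovar[\hat\tau_{CAE}\mid CAR]}{\ovar[\hat\tau_{CAE}\mid CRC]} .
\]

\begin{theorem}[Variance reduction]\label{th:priv}
Let $m\to\infty$ through even values. Then $\mE[M_m\mid CAR]\to0$. If $\bbeta\ne0$ and
\begin{equation}\label{noise}
\mE[e_m^2\mid CAR]\le\mE[e_m^2\mid CRC],
\end{equation}
then $\liminf PRIV\ge R_C^2$. If in addition the covariates are normal, then for every even $m>p$,
\begin{equation}\label{lower}
PRIV\ge\left(1-\frac{\mE[M_m\mid CAR]}{p}\right)R_C^2 .
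\end{equation}
\end{theorem}

Theorem 2.3 of \cite{zhou} states \eqref{lower} without these hypotheses, but its proof uses them. It takes arms of size $m/2$, treats the two sides of \eqref{noise} as equal, and quotes Theorem 3.2 of \cite{qin}, which assumes normality. None of these hypotheses is needed for Theorem \ref{th:balance}.

\section{A Hypothetical Network}\label{sec:example}

This section shows that \eqref{noise} cannot simply be omitted. Let every cluster consist of two linked users. For each $k$, join one user of $\mathcal{C}_{2k-1}$ to one user of $\mathcal{C}_{2k}$, and add no other edges. Take normal covariates and $\bbeta\neq0$.

CAR always puts paired clusters in opposite arms. Hence every $n_j(\mU)=1$, and $\frac m4\ovar[\hat\tau_{CAE}\mid CAR]\ge\sigma_\epsilon^2$. Under CRC, about half of the pairs share an arm, so $m^{-1}\sum_j1/n_j(\mU)\toP3/4$. By \eqref{representation}, the estimator is then unbiased given the assignments, and $m/4$ times its conditional variance tends in probability to $\sigma_\beta^2+\frac34\sigma_\epsilon^2$. This quantity is always $O(m)$, and it is bounded outside the exponentially unlikely event $\min(m_A,m_B)<m/4$. Its mean therefore has the same limit, and
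\[
\limsup PRIV\le1-\frac{\sigma_\epsilon^2}{\sigma_\beta^2+\frac34\sigma_\epsilon^2}<R_C^2 .
\]
Thus \eqref{lower} fails on this network for large $m$.

\section{Conclusion}\label{sec:conclusion}

The balance property of CAR follows from the drift inequality by a telescoping sum. The argument never uses the Markov property, so it applies to the rule with the sample covariance and needs no smoothness or lattice condition on the covariates. It proves the rate $O_p(1/m)$ without constructing a limiting distribution for $mM_m$, and we make no claim about such a limit.

\begin{thebibliography}{99}

\bibitem{douc} R.~Douc, G.~Fort, E.~Moulines and P.~Soulier. Practical drift conditions for subgeometric rates of convergence. \textit{Annals of Applied Probability}, 14:1353--1377, 2004.

\bibitem{fang} H.~Fang and W.~Ma. A general (non-Markovian) framework for covariate adaptive randomization: Achieving balance while eliminating the shift. arXiv:2602.22648, 2026.

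\bibitem{hajek} B.~Hajek. A maximal inequality for supermartingales. \textit{Electronic Communications in Probability}, 19, 2014. arXiv:0911.4444.

\bibitem{liu} Y.~Liu, Y.~Zhou, P.~Li and F.~Hu. Cluster-adaptive network A/B testing: From randomization to estimation. \textit{Journal of Machine Learning Research}, 25(170):1--48, 2024.

\bibitem{ma} W.~Ma, P.~Li, L.-X.~Zhang and F.~Hu. A new and unified family of covariate adaptive randomization procedures and their properties. \textit{Journal of the American Statistical Association}, 119:151--162, 2024.

\bibitem{meyn} S.~P.~Meyn and R.~L.~Tweedie. \textit{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{pemantle} R.~Pemantle and J.~S.~Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. \textit{Stochastic Processes and their Applications}, 82:143--155, 1999.

\bibitem{qin} Y.~Qin, Y.~Li, W.~Ma and F.~Hu. Pairwise sequential randomization and its properties. arXiv:1611.02802, 2016.

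\bibitem{zhang} L.-X.~Zhang. Asymptotic properties of multi-treatment covariate adaptive randomization procedures for balancing observed and unobserved covariates. arXiv:2305.13842, version dated November 2026.

\bibitem{zhou} Y.~Zhou, Y.~Liu, P.~Li and F.~Hu. Cluster-adaptive network A/B testing: From randomization to estimation. arXiv:2008.08648, 2020.

\end{thebibliography}

\appendix
\section{Proof of the Main Results}

\subsection{Proof of Theorem \ref{th:balance}}\label{sec:proofmain}

An invertible affine change of the covariates alters neither the distances \eqref{distance} nor the assignments. We may therefore assume that $\mE\bX_j=0$ and $\Sigma=I$. Put $n=\lfloor m/2\rfloor$ and
\[
W=(\hS^{-1})^{1/2},\qquad \bD_k=\bX_{2k-1}-\bX_{2k},\qquad \bS_k=\sum_{i=1}^k(2T_{2i-1}-1)W\bD_i ,
\]
where the square root is symmetric. Then $M_{2k}=|\bS_k|^2/(2k)$. Let the coin for pair $k$ be generated by a uniform variable $U_k$, with the $U_k$ independent of each other and of the covariates.

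\begin{proof}[Proof of Theorem \ref{th:balance}]
We compute the drift, bound it, and apply Lemma \ref{lm} below.

\begin{enumerate}
\item \textit{The drift.} Let $\mF_k$ be generated by $W$, the unordered list of $\bD_1,\dots,\bD_n$, and $(\bD_i,U_i)_{i\le k}$. Then $\bS_k$ is $\mF_k$-measurable. Permuting the pairs numbered $k,\dots,n$ preserves the joint law and fixes every generator of $\mF_{k-1}$. So, given $\mF_{k-1}$, the vector $\bD_k$ is a uniform draw from the $n-k+1$ remaining entries of the list. The two possible values of $|\bS_k|^2$ are
\begin{equation}\label{two}
|\bS_{k-1}|^2+|W\bD_k|^2\pm2|\bS_{k-1}\tp W\bD_k| ,
\end{equation}
and when they differ the smaller has probability $q$. Therefore
\begin{equation}\label{step}
\mE\bigl[|\bS_k|^2\mid\mF_{k-1}\bigr]=|\bS_{k-1}|^2+\frac1{n-k+1}\sum_{i=k}^n\Bigl(|W\bD_i|^2-2(2q-1)|\bS_{k-1}\tp W\bD_i|\Bigr).
\end{equation}

\item \textit{Bounding the averages.} We have $\mE\bD_1\bD_1\tp=2I$. Hence $\mE|\bD_1|^2=2p$, and the matrix $\mE[\bD_1\bD_1\tp/|\bD_1|]$, with $0/0=0$, is positive definite. Fix $\lambda>0$ below its smallest eigenvalue, and fix $\delta>0$. Apply the strong law of large numbers to $\hS$, and to the reversed sequence $\bD_n,\dots,\bD_1$, which has the same law as $\bD_1,\dots,\bD_n$. This gives an integer $L$, not depending on $m$, such that for all large $m$ the following event $E$ has probability at least $1-\delta$: the eigenvalues of $W$ lie in $[1/2,2]$, and
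\[
\frac1\ell\sum_{i=n-\ell+1}^n|\bD_i|^2\le3p,\qquad
\frac1\ell\sum_{i=n-\ell+1}^n\frac{\bD_i\bD_i\tp}{|\bD_i|}\succeq\lambda I
\qquad\text{for all }L\le\ell\le n .
\]
Let $k\le n-L$ and $\bm v=W\bS_{k-1}$. By Cauchy--Schwarz, $|\bm v\tp\bD_i|\ge(\bm v\tp\bD_i)^2/(|\bm v||\bD_i|)$. On $E$, the average of $|\bm v\tp\bD_i|$ over $k\le i\le n$ is thus at least $\lambda|\bm v|\ge\lambda|\bS_{k-1}|/2$. With $a=(2q-1)\lambda/2$ and $b=12p$, equation \eqref{step} gives
\[
\mE\bigl[|\bS_k|^2\mid\mF_{k-1}\bigr]\le|\bS_{k-1}|^2-2a|\bS_{k-1}|+b\qquad\text{on }E,\text{ for all }k\le n-L .
\]

\item \textit{The tail bound.} On $E$, the last $L$ steps have total length at most $2\sum_{i>n-L}|\bD_i|\le L\sqrt b$, again by Cauchy--Schwarz. Lemma \ref{lm}, with $R_k=|\bS_k|$ and $N=n-L$, now shows that for all large $m$ and all $t>0$,
\[
\mP\bigl(|\bS_n|\ge t+L\sqrt b\bigr)\le\delta+\frac b{t^2}+\frac b{at}.
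\]
As $\delta$ is arbitrary, $\bS_n=O_p(1)$. For even $m$, we have $mM_m=|\bS_n|^2=O_p(1)$. For odd $m$, the identity
\begin{equation}\label{identity}
\frac{2m_Am_B}{m}\,\bDelta=\sum_{j=1}^m(2T_j-1)(\bX_j-\bar{\bX}),
\end{equation}
which holds for any assignment, gives $mM_m=\frac{m^2}{m^2-1}\,|\bS_n\pm W(\bX_m-\bar{\bX})|^2=O_p(1)$.\qedhere
\end{enumerate}
\end{proof}

It remains to prove the lemma that replaces Markov chain theory.

\begin{lemma}\label{lm}
Let $a,b,t>0$, and let $R_0=0,R_1,\dots,R_N$ be nonnegative random variables adapted to a filtration $(\mF_k)$. Let $G$ be the event that
\begin{equation}\label{drift}
\mE[R_k^2\mid\mF_{k-1}]\le R_{k-1}^2-2aR_{k-1}+b
\end{equation}
holds for all $k=1,\dots,N$. Then
\[
\mP\bigl(G\cap\{R_N\ge t\}\bigr)\le\frac b{t^2}+\frac b{at}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm}]
Put $w_k=t+a(N-k)$ and $V_k=\min\{1,R_k^2/w_k^2\}$. Wherever \eqref{drift} holds,
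\begin{equation}\label{increment}
\mE[V_k\mid\mF_{k-1}]\le V_{k-1}+\frac b{w_k^2}.
\end{equation}
Indeed, if $R_{k-1}\ge w_{k-1}$, then $V_{k-1}=1\ge V_k$. If $R_{k-1}<w_{k-1}$, then \eqref{increment} follows from $V_k\le R_k^2/w_k^2$ and
\[
R_{k-1}^2-2aR_{k-1}\le R_{k-1}^2\Bigl(1-\frac{2a}{w_{k-1}}\Bigr)\le R_{k-1}^2\Bigl(1-\frac a{w_{k-1}}\Bigr)^2=w_k^2V_{k-1}.
\]
Let $G_k\in\mF_{k-1}$ be the event that \eqref{drift} holds at steps $1,\dots,k$. These events decrease, so \eqref{increment} gives $\mE[V_k\mathbf 1_{G_k}]\le\mE[V_{k-1}\mathbf 1_{G_{k-1}}]+b/w_k^2$. Since $V_0=0$ and $w_N=t$,
\[
\mP\bigl(G\cap\{R_N\ge t\}\bigr)\le\mE[V_N\mathbf 1_{G_N}]\le\sum_{i=0}^\infty\frac b{(t+ai)^2}\le\frac b{t^2}+\frac b{at}.\qedhere
\]
\end{proof}

The unordered list, the event $E$ and the integer $L$ serve only to handle the sample covariance. In the chain studied in \cite{zhou}, $W=I$ and $\bD_k$ is independent of the past. There \eqref{two} gives \eqref{drift} at once, with $a=(2q-1)\min_{|\bm u|=1}\mE|\bm u\tp\bD_1|>0$ and $b=2p$, and the lemma yields $\mP(|\bS_n|\ge t)\le b/t^2+b/(at)$ for every $n$.

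\subsection{Proof of Theorem \ref{th:consistency}}

\begin{proof}[Proof of Theorem \ref{th:consistency}]
The spill-over term in \eqref{model} vanishes on $\mU$, which gives \eqref{representation}. Given the network, the covariates and the assignments, $e_m$ has mean zero and variance
\begin{equation}\label{evar}
\sigma_\epsilon^2\sum_{j=1}^m\frac1{n_j(\mU)}\Bigl(\frac{T_j}{m_A^2}+\frac{1-T_j}{m_B^2}\Bigr)\le\sigma_\epsilon^2\Bigl(\frac1{m_A}+\frac1{m_B}\Bigr).
\end{equation}
Suppose that $m_A/m\toP1/2$. Then $e_m\toP0$ by Chebyshev's inequality. By \eqref{identity} and $\bar{\bX}=O_p(1)$, the second part of \eqref{condition} is equivalent to $\bDelta\toP0$. This proves consistency.

Both designs have $m_A/m\toP1/2$. Under CRC, given the assignments, $\bDelta$ has mean zero and covariance $(1/m_A+1/m_B)\Sigma$, so $\bDelta\toP0$. Under CAR, $|\bDelta|^2\le\|\hS\|\,mM_m/(m_Am_B)\toP0$ by Theorem \ref{th:balance}.
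\end{proof}

\subsection{Proof of Theorem \ref{th:priv}}

We keep the notation and normalization of Section \ref{sec:proofmain}, transforming $\bbeta$ accordingly. Expectations are under CAR unless stated otherwise. Since $m=2n$, we have $M_m=|\bS_n|^2/m$ and $\bDelta=(2/m)\hS^{1/2}\bS_n$.

\begin{proof}[Proof of Theorem \ref{th:priv}]
We first control the moments of $M_m$ and then compare the variances.

\begin{enumerate}
\item \textit{Convergence of the mean.} Let $\mE_X$ denote expectation given all the covariates, and put $d_k=|W\bD_k|$ and $Q_k=\sum_{i\le k}d_i^2$. Because the coin favors the smaller value in \eqref{two},
\[
\mE_X|\bS_k|^2\le\mE_X|\bS_{k-1}|^2+d_k^2,\qquad
\mE_X|\bS_k|^4\le\mE_X|\bS_{k-1}|^4+6d_k^2\,\mE_X|\bS_{k-1}|^2+d_k^4 .
\]
By induction, $\mE_X|\bS_n|^2\le Q_n$ and $\mE_X|\bS_n|^4\le3Q_n^2$. Also $Q_n\le2\sum_j|W(\bX_j-\bar{\bX})|^2\le2pm$. Hence $\mE_XM_m\le2p$ and $\mE M_m^2\le12p^2$. So $M_m$ is uniformly integrable, and Theorem \ref{th:balance} gives $\mE M_m\to0$. Exchangeability gives $\mE[\bD_k\bD_k\tp\mid\hS]=2\hS$, so we also have $\mE Q_n\le pm$ and $\mE M_m\le p$.

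\item \textit{Comparison of the variances.} Put $u_m=m\,\mE(\bbeta\tp\bDelta)^2/(4\sigma_\beta^2)$ and $v=m\,\mE e_m^2/4$. By \eqref{evar}, $v\le\sigma_\epsilon^2$. The two random terms in \eqref{representation} are uncorrelated under either design. Using \eqref{noise} and $1/m_A+1/m_B\ge4/m$, we obtain
\[
\frac m4\ovar[\hat\tau_{CAE}\mid CAR]\le u_m\sigma_\beta^2+v,\qquad
\frac m4\ovar[\hat\tau_{CAE}\mid CRC]\ge\sigma_\beta^2+v .
\]
Whenever $u_m\le1$, it follows that
\begin{equation}\label{ubound}
PRIV\ge\frac{(1-u_m)\sigma_\beta^2}{\sigma_\beta^2+v}\ge(1-u_m)R_C^2 .
\end{equation}
The nonnegative variable $\bbeta\tp\hS\bbeta$ has mean $\sigma_\beta^2$ and converges to it almost surely, hence in $L^1$ by Scheff\'e's lemma. By Cauchy--Schwarz and the first step,
\[
\sigma_\beta^2u_m\le\mE\bigl[(\bbeta\tp\hS\bbeta)M_m\bigr]\le\sigma_\beta^2\,\mE M_m+2p\,\mE\bigl|\bbeta\tp\hS\bbeta-\sigma_\beta^2\bigr|\to0 .
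\]
Thus $\liminf PRIV\ge R_C^2$.

\item \textit{Normal covariates.} Rotating all the covariates preserves their law and the assignments. Hence $\mE\bDelta\bDelta\tp$ is a multiple of $I$, and $u_m=\mE[\bS_n\tp\hS\bS_n]/(pm)$. Let $X_c$ be the centered $m\times p$ data matrix, which has rank $p$ almost surely when $m>p$. Left multiplication by orthogonal matrices that fix $(1,\dots,1)\tp$ preserves both the law of $X_c$ and the value of $\hS$. This group acts transitively on the possible values of $X_cW$. So, given $\hS$, the matrix $X_cW$ has the unique invariant law, and it is therefore independent of $\hS$. Since $\bS_n$ is a function of $X_cW$ and the $U_k$, and $\mE\hS=I$, we get $u_m=\mE M_m/p\le1$. Now \eqref{lower} follows from \eqref{ubound}.\qedhere
\end{enumerate}
\end{proof}

\end{document}
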